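# Sharp Bounds on the Error of Granger Causal Analysis in Vector Autoregressive Processes with Hidden Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granger causal analysis reads the regression of a time series $X$ on its past as a causal model. This can fail when $X$ is the observed part of a vector autoregressive (VAR) process $(X,Z)^\top$. We determine how large the error can be, given the transfer entropy $T$ from $Z$ to $X$. The hidden process may have any dimension $K_Z$ and may be influenced by $X$. We describe all causal effects that are compatible with the autocovariance of $X$ and derive three sharp laws. (1) A spurious lag-one link with partial correlation $\varrho$ requires $T\ge\operatorname{artanh}|\varrho|$. (2) The systematic forecast errors that follow an intervention add up to less than the intervention until $Z$ has transferred one bit. At that horizon a cumulative effect can change sign. (3) The worst standardized error of an $h$-step cumulative effect is $\frac1\pi\log(1+\min\{K_Z,hT\})+O(1)$. A convex program finds the weakest hidden process that overturns a given causal conclusion.

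## 1 Introduction

Causal conclusions from observational time series usually rest on the premise that no relevant process went unmeasured. Geiger et al. (2015) drop this premise and study the model

$$\begin{pmatrix}X_t\\ Z_t\end{pmatrix}=\begin{pmatrix}B&C\\ D&E\end{pmatrix}\begin{pmatrix}X_{t-1}\\ Z_{t-1}\end{pmatrix}+N_t, \tag{1}$$

in which only $X$ is observed. They give an example where regression reports an effect of $0.35$ although the corresponding entry of $B$ is zero. They then identify $B$, uniquely or up to finitely many candidates. For this, $Z$ must have no more components than $X$, and either the noise must be non-Gaussian or $D=0$.

An analyst may be unable to defend these conditions and still believe that the hidden process is *weak*, in the sense that measuring it would barely improve the forecast of $X$. So we ask: **if $Z$ Granger-causes $X$ only a little, how wrong can the Granger analysis of $X$ be?** The answer depends on the horizon, because a weak hidden process can store the effect of an intervention and release it slowly.

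Our main contribution is an answer at every horizon. Theorem 1 parametrizes the compatible causal effects by contractive rational functions on the unit disc. Theorem 2 gives the exact set of possible matrices $B$ and the cost of a spurious link. Theorem 3 gives the exact worst-case accumulated error up to the horizon $(\log 2)/T$. Theorem 4 shows that the later growth is logarithmic, with the sharp constant $1/\pi$, in both the horizon and the hidden dimension.

The second contribution is computational. Algorithm 1 finds the least $T$ under which a prescribed set of links is absent or has prescribed signs.

Section 2 reviews earlier work, and Sections 3 and 4 fix notation and assumptions. Section 5 introduces our main tool, Section 6 states the theorems, and Section 7 gives the algorithm. Section 8 concludes. All proofs are in the appendices.

## 2 Related Work

**Identification with hidden components:** Besides Geiger et al. (2015), identification results use sparsity (Jalali and Sanghavi, 2012), restrictions on how noise enters (Hayden et al., 2017), or a known graph (Hochsprung et al., 2025). We make none of these assumptions and describe the ambiguity that remains.

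**Sensitivity analysis:** Cinelli and Hazlett (2020) bound the bias of a regression coefficient by two partial $R^2$ values. Our one-step bound has the same form, and stationarity lets us pay for both values from the single budget $T$. Alexandre and Finc (2026) assign robustness values to Granger edges using a class of hidden drivers. As they note, this bounds the weakest sufficient driver only from above. With strength measured by $T$, we obtain the exact minimum over all hidden processes of the form (1).

**Non-invertible structural VARs:** This is the closest work in method. Lippi and Reichlin (1994) generate observationally equivalent impulse responses with Blaschke matrices. Forni et al. (2019) and Beaudry et al. (2019) measure non-invertibility by an $R^2$ and relate it to the accuracy of VAR analysis. Plagborg-Møller and Wolf (2022) derive sharp bounds on variance decompositions from an external instrument, using the frequency-wise inequality that appears in our Lemma 1. Applying Cauchy–Schwarz to such an $R^2$ gives a cumulative error of order $\sqrt{hT}$ for small $T$. We show that the true order is $hT$ at short horizons and $\log(hT)$ at long ones. We are not aware of earlier sharp bounds of this kind.

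**Bounded analytic functions:** Landau (1913) showed that the largest $h$-th partial sum of a power series bounded by one is asymptotic to $\frac1\pi\log h$; see Technau (2026) for recent work on polynomials. We adapt his square-root argument to constraints on the degree and on the value at zero. We also use classical realization and interpolation theory (Vaidyanathan, 1985; Foias and Frazho, 1990).

## 3 Time Series: Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $e_j$ for the $j$-th unit vector. Logarithms are natural. For a power series $G(z)=\sum_kG_kz^k$ we put $[z^k]G:=G_k$ and $\bar G_h:=G_0+\dots+G_h$.

The *degree* of a rational $G$ is its McMillan degree, that is, the rank of the block Hankel matrix $(G_{k+l+1})_{k,l\ge0}$. It is subadditive under sums and products.

Let $K_X$ be the dimension of $X$. By $\mathcal S$ we denote the set of real rational $K_X\times K_X$ matrix functions with $\|S(z)\|\le1$ for $|z|\le1$.

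## 4 Statistical and Causal Model Assumptions

### 4.1 Statistical Model

A *model* is a stationary process (1) with finite $K_Z$, a transition matrix $A$ of spectral radius less than one, and centered i.i.d. noise $N_t=(N^X_t,N^Z_t)^\top$. We require the following.

**Assumptions.**

- *M1:* $\operatorname{Cov}(N_t)$ is diagonal, and $\operatorname{Cov}(N^X_t)=\Lambda^2$ with $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_{K_X})\succ0$. Hidden noise variances may vanish.
- *M2:* The spectral density of $X$ is positive definite at every frequency. This is automatic if all noise variances are positive.

We fix the autocovariance function $\Gamma$ of $X$ in some model. A model, of any hidden dimension, is *compatible* if its observed part has autocovariance $\Gamma$. Compatible Gaussian models have the same law of $X$.

### 4.2 Causal Assumptions

Like Geiger et al., we read (1) as a system of structural equations. Adding a vector $v$ to $X_t$ by intervention then changes $X_{t+k}$ by $\Theta_kv$, where $\Theta_k$ is the upper left block of $A^k$. In particular $\Theta_0=I$ and $\Theta_1=B$.

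The *cumulative effect* $\bar\Theta_hv$ is the change in $X_{t+h}$ when the same push is applied at each of the times $t,\dots,t+h$.

### 4.3 Granger Analysis and the Strength of the Hidden Process

Granger analysis uses the population regression on the whole past and its moving average form,

$$X_t=\sum_{k\ge1}\Phi_kX_{t-k}+\varepsilon_t=\sum_{k\ge0}\Psi_k\varepsilon_{t-k},\qquad \Omega:=\operatorname{Cov}(\varepsilon_t).$$

It reports $\Psi_k$ in place of $\Theta_k$. These objects depend only on $\Gamma$. By M2, both $\Psi(z)$ and $\Psi(z)^{-1}=I-\sum_k\Phi_kz^k$ are rational without poles in the closed unit disc.

Measuring $Z$ would reduce the forecast error covariance from $\Omega$ to $\Lambda^2\preceq\Omega$. We measure the strength of $Z$ by

$$T:=\tfrac12\log\frac{\det\Omega}{\det\Lambda^2}.$$

This is half of Geweke's (1982) measure of Granger causality from $Z$ to $X$. For Gaussian noise it is the transfer entropy in nats per step (Barnett et al., 2009), and we use that name for any noise law.

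As an example, take $K_X=K_Z=1$, $0<s<1$ and

$$A=\begin{pmatrix}s-1/s&1\\ 1-1/s^2&1/s\end{pmatrix},\qquad \operatorname{Cov}(N_t)=\operatorname{diag}(s^2,0).$$

The eigenvalues of $A$ are $0$ and $s$, and $s\,\Theta(z)=(s-z)/(1-sz)$ has modulus one on the unit circle. So $X$ is white noise of variance one, $T=-\log s$, and Granger analysis reports $\bar\Psi_h=1$ for all $h$.

For $s=0.99$, the hidden component explains only 2% of the variance of $X$. Yet the true cumulative effect is negative from $h=69$ on, and it tends to $-1/s$.

## 5 The Distortion Function: Definition and Properties

The *distortion function* of a model is

$$S(z):=\Omega^{-1/2}\,\Psi(z)^{-1}\,\Theta(z)\,\Lambda. \tag{2}$$

It compares the standardized residuals $u_t:=\Omega^{-1/2}\varepsilon_t$ with the standardized noise $\nu_t:=\Lambda^{-1}N^X_t$. The following lemmas are proved in Appendix A.

**Lemma 1.** *We have $S_k=\operatorname{Cov}(u_k,\nu_0)$, $S\in\mathcal S$ and $\deg S\le K_Z$. The singular values of $S_0=\Omega^{-1/2}\Lambda$ lie in $[e^{-T},1]$.*

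The second lemma limits the speed at which a past noise term can become visible in the residuals.

**Lemma 2.** *For all $w\in\mathbb R^{K_X}$ and $k\ge1$,*

$$|S_kw|^2\le(1-e^{-2T})\Big(|w|^2-\sum_{l<k}|S_lw|^2\Big).$$

## 6 Theorems on the Error of Granger Analysis

The proofs for this section are in Appendices B and C.

### 6.1 The Set of Compatible Effects

**Theorem 1.** *Let $\Lambda$ be a positive diagonal matrix. The effect functions of the compatible models with this $\Lambda$ are exactly*

$$\Theta(z)=\Psi(z)\,\Omega^{1/2}S(z)\,\Lambda^{-1},\qquad S\in\mathcal S,\quad S(0)=\Omega^{-1/2}\Lambda.$$

*Each arises from a Gaussian model with $K_Z\le2\deg S+\deg\Psi+K_X$.*

The proof realizes $S$ as a passive linear system and supplies the variance that this system loses through hidden noise.

### 6.2 One Step: The Cost of a Spurious Link

Let $\varrho_{ij}$ be the partial correlation of $X^i_t$ and $X^j_{t-1}$ given the rest of the past of $X$.

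**Theorem 2.**

*(a) If $\Lambda^2\preceq\Omega$, the matrices $B$ of the compatible models with this $\Lambda$ are exactly*

$$B=\Phi_1+(\Omega-\Lambda^2)^{1/2}\,R\,(\Lambda^{-2}-\Omega^{-1})^{1/2},\qquad\|R\|\le1. \tag{3}$$

*(b) Every compatible model satisfies*

$$\frac{|[B-\Phi_1]_{ij}|}{\sqrt{\Omega_{ii}[\Omega^{-1}]_{jj}}}\le\begin{cases}\sinh T,&i\ne j,\\ 2\sinh T,&i=j.\end{cases}$$

*In particular, if $i\ne j$ and $B_{ij}=0$, then $T\ge\operatorname{artanh}|\varrho_{ij}|$.*

*(c) If $\Omega$ is diagonal, each displayed bound in (b) is attained for every $T$, with either sign of the error.*

For instance, a link with partial correlation $0.2$ can be spurious only if measuring $Z$ would shrink the determinant of the forecast error covariance by at least a third.

**Remark 1.** Let $\Phi_1^{(p)}$ and $\Omega_p$ come from the regression on $p$ lags, with $\Omega_0:=\operatorname{Cov}(X_t)$. The proof also shows that

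$$B=\Phi^{(p)}_1+(\Omega_p-\Lambda^2)^{1/2}R\,(\Lambda^{-2}-\Omega_{p-1}^{-1})^{1/2}\quad\text{for some }\|R\|\le1.$$

The case $p=1$ covers the estimator that Geiger et al. call practical Granger analysis. In their example it bounds the error $0.35$ by about $0.53$.

### 6.3 Short Horizons: The One-Bit Law

Put $F(z):=\Psi(z)^{-1}\Theta(z)$, so that $F_0=I$. Then $F_kv$ is the mean one-step error of the Granger forecast, $k$ steps after the intervention $v$. Granger analysis is correct exactly when $F_k=0$ for all $k\ge1$.

Let $|v|_\Omega:=|\Omega^{-1/2}v|$. For $T>0$ define

$$\beta_h:=(1+e^{T})(1-e^{-hT}),\qquad h^*:=\min\{h:\beta_h\ge1\}=\Big\lceil\frac{\log(1+e^{-T})}{T}\Big\rceil .$$

Since $2e^{-T/2}<1+e^{-T}<2$, we have $|h^*-(\log2)/T|<1$. So, to within one step, $h^*$ is the time that $Z$ needs to transfer one bit.

**Theorem 3.**

*(a) In every model with $T>0$, for all $v$ and all $1\le h\le h^*$,*

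$$\sum_{k=1}^h|F_kv|_\Omega\le\beta_h\,|v|_\Omega .$$

*Consequently,*

$$\big|[\bar\Theta_h-\bar\Psi_h]_{ij}\big|\le\beta_h\sqrt{[\Omega^{-1}]_{jj}}\;\max_{k<h}\sqrt{[\bar\Psi_k\Omega\bar\Psi_k^\top]_{ii}} .$$

*(b) If $\Omega$ is diagonal, then for every $T>0$ and every $j$, some compatible model of strength $T$ has $\sum_{k=1}^hF_ke_j=-\beta_he_j$ for all $h$.*

Suppose that $X$ is univariate and all $\Psi_k\ge0$. Then (a) gives $|\bar\Theta_h/\bar\Psi_h-1|\le\beta_h$, so the reported cumulative effect has the right sign for every $h<h^*$. The example in Section 4.3 has $\bar\Theta_h=1-\beta_h$, so this horizon cannot be extended by even one step.

The proof treats Lemma 2 as the constraint of an optimal control problem. Revealing the noise term at maximal speed turns out to be optimal up to $h^*$.

### 6.4 Long Horizons: The Logarithmic Law

Fix $i$ and $j$, possibly equal. Let $\omega_i^2:=[\Psi(1)\Omega\Psi(1)^\top]_{ii}>0$ be the long-run variance of $X^i$. We standardize the cumulative error as

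$$\Delta_h:=\frac{\sigma_j}{\omega_i}\,[\bar\Theta_h-\bar\Psi_h]_{ij}.$$

**Theorem 4.** *There is a constant $c_\Gamma$, depending only on $\Gamma$, such that the following holds for all $h\ge1$.*

*(a) Every compatible model satisfies*

$$|\Delta_h|\le\tfrac1\pi\log\big(1+\min\{K_Z,\,hT\}\big)+c_\Gamma .$$

*(b) Let $0<\tau\le1$ and $m\ge c_\Gamma$, and let $\Lambda$ be positive diagonal with $\Lambda^2\preceq e^{-2\tau}\Omega$. For either sign, some compatible model with this $\Lambda$ and with $K_Z\le m$ satisfies*

$$\pm\Delta_h\ge\tfrac1\pi\log\big(1+\min\{m,\,h\tau\}\big)-c_\Gamma .$$

For every $\Gamma$ and every fixed $\Lambda^2\prec\Omega$, the two bounds agree up to an additive constant. For diagonal $\Omega$ one can take $\Lambda^2=e^{-2\tau}\Omega$, so that $T=K_X\tau$. The agreement is then uniform as $T\to0$.

Thus a weak hidden process can cause an arbitrarily large cumulative error. But an error of size $x$ requires, up to a constant factor, at least $e^{\pi x}$ hidden components and at least $e^{\pi x}$ nats of transferred information. The construction for (b) uses hidden oscillators that delay the intervention by $h$ steps and shift its phase by a quarter period.

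### 6.5 Holding the Observed Process Fixed

The logarithmic law relies on $X$ evolving freely after the intervention. If the intermediate values of $X$ are held fixed, the effect of $X_t$ on $X_{t+k}$ is $B_1:=B$ or $B_k:=CE^{k-2}D$ for $k\ge2$. Block inversion of $I-zA$ gives

$$I-\sum_kB_kz^k=\Theta(z)^{-1}=G(z)\Big(I-\sum_k\Phi_kz^k\Big),\qquad G:=F^{-1}.$$

So $G$ describes the error of reading $\Phi_k$ as $B_k$. Its worst case doubles with each transferred bit.

**Proposition 1.** *For all $k\ge1$ and all $v$,*

$$|G_kv|_\Omega\le2\sinh(T)\,e^{(k-1)T}\,|v|_\Omega .$$

*Equality holds for all $k$ in the model of Theorem 3(b), with $v=e_j$.*

## 7 An Algorithm for the Weakest Hidden Explanation

A *hypothesis* is a consistent finite list of affine equations or weak inequalities, each involving a single column index $j$ of $\Theta_1,\dots,\Theta_h$. Examples are a full zero pattern for $B$ and the statement $[\bar\Theta_h]_{ij}\le0$. After multiplication by $\sigma_j^2$, each condition is linear in the matrices $Y_k:=\Theta_k\Lambda^2$, $0\le k\le h$.

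Let $\mathcal T(Y):=(Y_{k-l})_{0\le k,l\le h}$, with $Y_k=0$ for $k<0$. We use the same notation for other sequences.

**Algorithm 1** (least hidden strength under a hypothesis)

1. **Input:** $\Omega$, the matrices $\Psi_0,\dots,\Psi_h$, and a hypothesis.
2. Maximize $\log\det Y_0$ over positive diagonal $Y_0$ and arbitrary $Y_1,\dots,Y_h$, subject to the hypothesis and
$$\begin{pmatrix}\mathcal T(\Psi)(I\otimes\Omega)\mathcal T(\Psi)^\top&\mathcal T(Y)\\ \mathcal T(Y)^\top&I\otimes Y_0\end{pmatrix}\succeq0. \tag{4}$$
3. **Output:** $T^*:=\frac12\log(\det\Omega/\det Y_0)$.

Step 2 maximizes a concave function under linear and semidefinite constraints.

**Proposition 2.** *The maximum in step 2 is attained. The output $T^*$ is the minimum of $T$ over all compatible models, of any hidden dimension, that satisfy the hypothesis.*

The proof is in Appendix D.

## 8 Conclusions

The transfer entropy of a hidden process limits the damage that it can do to Granger analysis, whatever its dimension. We found the sharp limits for one-step effects, for accumulated errors up to one bit, and, up to an additive constant, for long horizons.

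The results concern population quantities. The upper bounds hold for every noise law, while sharpness refers to the information in the autocovariance. With non-Gaussian noise the full law can contain more information, as Geiger et al. show. Our extremal models use feedback from $X$ to $Z$ and some noiseless hidden components, and we do not claim sharpness under $D=0$.

# Appendices

## A Proofs for Section 5

**Proof of Lemma 1.** By M1, $\operatorname{Cov}(X_k,\nu_0)$ equals $\Theta_k\Lambda$ for $k\ge0$ and vanishes for $k<0$. Applying the filter $\Omega^{-1/2}\Psi^{-1}$ gives $\operatorname{Cov}(u_k,\nu_0)=S_k$, with $S_k=0$ for $k<0$.

By (2), $S$ is real and rational without poles in the closed disc. The matrix $(S_{k-l})_{k,l\in\mathbb Z}$ consists of the inner products between two orthonormal families, the components of $u$ and those of $\nu$. Hence it is a contraction. Its norm is $\max_{|z|=1}\|S(z)\|$, so $S\in\mathcal S$ by the maximum principle.

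The singular values of $S_0$ are at most one and have product $e^{-T}$. So each is at least $e^{-T}$.

For the degree, let $\mathcal H$ be the closed span of the components of $X_t$, $t\le0$. Let $\tilde Z$ be the residual of $Z_0$ after projection on $\mathcal H$. For $k\ge0$, the vector $u_{k+1}$ is a linear function of $X_1,\dots,X_{k+1}$ plus a vector with entries in $\mathcal H$. Iterating (1), we can therefore write

$$u_{k+1}=P_k\tilde Z+(\text{a linear function of }N_1,\dots,N_{k+1})+(\text{a vector with entries in }\mathcal H)$$

for some matrix $P_k$. The last term vanishes, because all the other terms are orthogonal to $\mathcal H$. Thus $S_{k+l+1}=\operatorname{Cov}(u_{k+1},\nu_{-l})=P_k\operatorname{Cov}(\tilde Z,\nu_{-l})$ for $l\ge0$. The Hankel matrix factors through $\mathbb R^{K_Z}$. ∎

**Proof of Lemma 2.** Let $\zeta$ be the residual of $w^\top\nu_0$ after projection on $u_0,\dots,u_{k-1}$. Its variance is $|w|^2-\sum_{l<k}|S_lw|^2$.

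The vector $u_k$ is uncorrelated with $u_0,\dots,u_{k-1}$, and $\nu_k$ is uncorrelated with $\zeta$. Hence

$$S_kw=\operatorname{Cov}(u_k-S_0\nu_k,\ \zeta).$$

By Lemma 1, $u_k-S_0\nu_k$ has covariance $I-S_0S_0^\top\preceq(1-e^{-2T})I$. Cauchy–Schwarz gives the claim. ∎

## B Proofs of Theorems 1 to 3 and Proposition 1

We use the following classical result (see Vaidyanathan, 1985).

**Bounded real lemma.** *Every $S\in\mathcal S$ of degree $d$ can be written as $S(z)=S_0+zc(I-za)^{-1}b$ with real matrices, where $a$ is $d\times d$ with spectral radius less than one and*

$$M:=\begin{pmatrix}a&b\\ c&S_0\end{pmatrix}\quad\text{satisfies}\quad\|M\|\le1.$$

*Conversely, every real contraction $M$ of this block form defines an element of $\mathcal S$.*

### B.1 Proof of Theorem 1

Necessity follows from (2) and Lemma 1. For sufficiency, let $S$ be given and choose $M$ as above.

**Constructing the residuals:** Take mutually independent i.i.d. sequences $\nu_t\sim\mathcal N(0,I)$ and $(\xi_t,\eta_t)\sim\mathcal N(0,I-MM^\top)$. Let $(y,u)$ be the stationary solution of

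$$\begin{pmatrix}y_t\\ u_t\end{pmatrix}=M\begin{pmatrix}y_{t-1}\\ \nu_t\end{pmatrix}+\begin{pmatrix}\xi_t\\ \eta_t\end{pmatrix}.$$

If $y_{t-1}$ has identity covariance, then so does $(y_t,u_t)$. Since $a$ is stable, this is the stationary covariance. In particular $u_t$ is uncorrelated with $y_t$. Later values of $u$ are linear in $y_t$ and later noise, so $u$ is white. Moreover $\operatorname{Cov}(u_k,\nu_0)=S_k$.

**Constructing $X$:** Write $\Psi(z)=I+zc'(I-za')^{-1}b'$ with $a'$ stable and of size $\deg\Psi$. Put

$$x_t=a'x_{t-1}+b'\Omega^{1/2}u_t,\qquad X_t=c'x_{t-1}+\Omega^{1/2}u_t .$$

Then $X$ has autocovariance $\Gamma$, and

$$\sum_k\operatorname{Cov}(X_k,\nu_0)z^k=\Psi(z)\Omega^{1/2}S(z). \tag{5}$$

**Constructing $Z$:** Let $V_t:=(x_t,y_t,\xi_{t+1},\eta_{t+1})$ and $N'_t:=(0,0,\xi_{t+1},\eta_{t+1})$. Since $\Omega^{1/2}S_0=\Lambda$, there are matrices $P,Q,L$ with

$$X_t=PV_{t-1}+\Lambda\nu_t,\qquad V_t=QV_{t-1}+L\Lambda\nu_t+N'_t .$$

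Here $Q$ is block triangular with diagonal blocks $a',a,0,0$. So $(X,V)$ is a stable VAR process.

Put $Z_t:=V_t-LX_t$. Then $(X,Z)$ is a stable VAR process with noise $(\Lambda\nu_t,N'_t)$, whose two blocks are independent. An orthogonal change of the coordinates of $Z$ makes the noise covariance diagonal.

This is a compatible model with $K_Z=\deg\Psi+2\deg S+K_X$. In it the left side of (5) equals $\Theta(z)\Lambda$, as required. ∎

### B.2 Proof of Theorem 2

**Necessity in (a), and Remark 1:** Let $\varepsilon^{(p)}_t$ be the residual of $X_t$ on $p$ lags, and let $1\le p\le\infty$. We have $\operatorname{Cov}(\varepsilon_1^{(p)},N^X_0)=(B-\Phi_1^{(p)})\Lambda^2$. Also, $\varepsilon_0^{(p-1)}$ lies in the span of the regressors used for $\varepsilon_1^{(p)}$. Hence

$$B-\Phi_1^{(p)}=\operatorname{Cov}\big(\varepsilon_1^{(p)}-N_1^X,\ \ \Lambda^{-2}N^X_0-\Omega_{p-1}^{-1}\varepsilon_0^{(p-1)}\big).$$

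The two arguments have covariances $\Omega_p-\Lambda^2$ and $\Lambda^{-2}-\Omega_{p-1}^{-1}$. Any cross-covariance is a contraction multiplied on each side by the square root of the respective covariance. This gives the stated form.

**Sufficiency in (a):** Put $S_0=\Omega^{-1/2}\Lambda$, $P=(I-S_0S_0^\top)^{1/2}$ and $Q=(I-S_0^\top S_0)^{1/2}$. For $\|R'\|\le1$, the matrix

$$M=\begin{pmatrix}R'&0\\ 0&I\end{pmatrix}\begin{pmatrix}-S_0^\top&Q\\ P&S_0\end{pmatrix}$$

is a contraction, because its second factor is orthogonal. It defines $S\in\mathcal S$ with $S_1=PR'Q$. Theorem 1 then gives a model with $B=\Phi_1+\Omega^{1/2}PR'Q\Lambda^{-1}$.

By polar decomposition, $\Omega^{1/2}P=(\Omega-\Lambda^2)^{1/2}O_1$ and $Q\Lambda^{-1}=O_2(\Lambda^{-2}-\Omega^{-1})^{1/2}$ with $O_1,O_2$ orthogonal. So every matrix (3) occurs.

**Part (b):** Let $\tilde\Omega:=\Lambda^{-1}\Omega\Lambda^{-1}\succeq I$, which has determinant $e^{2T}$. Put $x:=\tilde\Omega_{ii}$ and $y:=1/[\tilde\Omega^{-1}]_{jj}$. By (a), the largest possible square of the left side in (b), for given $\Lambda$, is

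$$(1-1/x)(y-1).$$

Principal submatrices and Schur complements of $\tilde\Omega$ are again $\succeq I$. Hence $1\le x,y\le e^{2T}$, which gives the bound $4\sinh^2T$.

For $i\ne j$, let $\tilde\Omega_{-j}$ be $\tilde\Omega$ without row and column $j$. Then $e^{2T}=y\det\tilde\Omega_{-j}\ge xy$, and therefore

$$(1-1/x)(y-1)\le(1-ye^{-2T})(y-1)\le\sinh^2T .$$

The last maximum is attained at $y=(e^{2T}+1)/2$.

The residual of $X^j_{t-1}$ on the rest of the past has variance $1/[\Omega^{-1}]_{jj}$. It follows that

$$\frac{[\Phi_1]_{ij}}{\sqrt{\Omega_{ii}[\Omega^{-1}]_{jj}}}=\frac{\varrho_{ij}}{\sqrt{1-\varrho_{ij}^2}}=\sinh(\operatorname{artanh}\varrho_{ij}),$$

which gives the last claim of (b).

**Part (c):** For diagonal $\Omega$, we can choose $\Lambda$ so that $\tilde\Omega$ is any diagonal matrix $\succeq I$. If $i=j$, take $x=y=e^{2T}$. Otherwise take $y=(e^{2T}+1)/2$ and $x=e^{2T}/y$. Set the other diagonal entries to one and apply (a). ∎

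### B.3 Proof of Theorem 3

**Part (a):** Put $s=e^{-T}$, $\kappa=\sqrt{1-s^2}$ and $w=\Lambda^{-1}v$. Define

$$\alpha_k:=|S_kw|=|F_kv|_\Omega,\qquad\lambda_k:=\Big(|w|^2-\sum_{l<k}\alpha_l^2\Big)^{1/2}.$$

Lemma 2 says that $\alpha_k\le\kappa\lambda_k$ for $k\ge1$. Lemma 1 gives $|w|\le\alpha_0/s$, and hence $\lambda_1\le\kappa\alpha_0/s$.

Let $\gamma_m:=\kappa(1+s+\dots+s^{m-1})$, so that $\kappa\gamma_m/s=\beta_m$. We claim that

$$\alpha_k+\dots+\alpha_{k+m-1}\le\gamma_m\lambda_k\qquad\text{for all }k\ge1,\ 0\le m\le h^*.$$

This is trivial for $m=0$. For the inductive step, write $\alpha_k=x\lambda_k$ with $0\le x\le\kappa$. Then $\lambda_{k+1}=\lambda_k\sqrt{1-x^2}$, so the sum is at most

$$\lambda_k\big(x+\gamma_{m-1}\sqrt{1-x^2}\big).$$

On $[0,\kappa]$, the derivative of the bracket is at least $1-\gamma_{m-1}\kappa/s=1-\beta_{m-1}$. This is positive because $m-1<h^*$. So the bracket is at most $\kappa+s\gamma_{m-1}=\gamma_m$, which proves the claim.

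Taking $k=1$ and $m=h$ gives $\sum_{k=1}^h\alpha_k\le\beta_h\alpha_0=\beta_h|v|_\Omega$. The entrywise bound follows by applying Cauchy–Schwarz to each term of

$$\bar\Theta_h-\bar\Psi_h=\sum_{k=1}^h\bar\Psi_{h-k}F_k .$$

**Part (b):** Take $\sigma_j^2=s^2\Omega_{jj}$ and $\sigma_l^2=\Omega_{ll}$ for $l\ne j$. Let $S$ be the identity matrix with its $(j,j)$ entry replaced by $(s-z)/(1-sz)$. Theorem 1 gives a model with

$$F_ke_j=-(1-s^2)s^{k-2}e_j\qquad(k\ge1).$$

Summing over $k$ gives the claim. ∎

### B.4 Proof of Proposition 1

Keep $s$ and $\kappa$ as above, and realize $S$ by a contraction $M$. With $a^\times:=a-bS_0^{-1}c$, the matrix inversion lemma gives

$$\Omega^{-1/2}G(z)\Omega^{1/2}=S_0S(z)^{-1}=I-zc(I-za^\times)^{-1}bS_0^{-1}.$$

Since $cc^\top\preceq I-S_0S_0^\top$ and $b^\top b\preceq I-S_0^\top S_0$, we have $\|b\|,\|c\|\le\kappa$. Also $\|S_0^{-1}\|\le1/s$.

The contraction $M$ maps $(x,-S_0^{-1}cx)$ to $(a^\times x,0)$. Hence $\|a^\times\|^2\le1+\kappa^2/s^2=s^{-2}$. So the $k$-th coefficient above has norm at most $\kappa^2s^{-k}=2\sinh(T)e^{(k-1)T}$.

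In the model of Theorem 3(b), $G(z)e_j=\frac{1-sz}{1-z/s}\,e_j$. Its $k$-th coefficient is exactly $\kappa^2s^{-k}e_j$. ∎

## C Proof of Theorem 4

We first prove two lemmas on scalar functions. In both, the constants in $O(\cdot)$ are absolute.

### C.1 An Upper Bound for Partial Sums

**Lemma 3.** *Let $g$ be real and rational with $|g|\le1$ on the unit disc. Suppose that $\deg g\le d$ and $\sum_{k\ge1}g_k^2\le\epsilon$. Then for all $h\ge1$,*

$$|\bar g_h|\le\tfrac1\pi\log(1+\min\{d,h\epsilon\})+O(1).$$

**Proof.** We may assume that $g$ is not constant. Let $0<\delta\le1$ and $r=1-\delta$. We have

$$\frac1{1-z}=q(z)^2+\frac r{1-rz},\qquad q(z):=\sqrt{\frac{\delta}{(1-z)(1-rz)}} .$$

Therefore

$$\bar g_h=[z^h](gq^2)+\mathrm{Rem},\qquad \mathrm{Rem}:=\sum_{k=0}^hg_kr^{h-k+1}.$$

**The main term:** Following Landau, replace $q$ by its Taylor polynomial of degree $h$. This does not change $[z^h](gq^2)$. Cauchy's formula and Parseval's identity then give $|[z^h](gq^2)|\le\sum_{k\le h}q_k^2$.

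From the identity $q(z)=\frac{2\sqrt\delta}\pi\int_0^{\pi/2}(1-z+\delta z\sin^2\phi)^{-1}d\phi$ we get

$$0\le q_k=\frac{2\sqrt\delta}\pi\int_0^{\pi/2}(1-\delta\sin^2\phi)^k\,d\phi\le\sqrt\delta\,J(\delta k),$$

where $J(x):=\frac2\pi\int_0^{\pi/2}e^{-x\sin^2\phi}\,d\phi$. The function $J$ decreases from $J(0)=1$. Laplace's method gives $J(x)^2=\frac1{\pi x}+O(x^{-2})$ as $x\to\infty$. Hence

$$\sum_{k\le h}q_k^2\le\delta+\int_0^{\delta h}J(x)^2dx\le\tfrac1\pi\log(1+\delta h)+O(1).$$

**The remainder:** It suffices to show that $\mathrm{Rem}=O(1)$ both for $\delta=\min\{\epsilon,1\}$ and for $\delta=\min\{d/h,1\}$. If $\delta=1$, then $\mathrm{Rem}=0$.

If $\delta=\epsilon<1$, Cauchy–Schwarz gives $|\mathrm{Rem}|\le1+\sqrt{\epsilon/(1-r^2)}\le2$.

If $\delta=d/h<1$, we use a standard Hankel estimate (compare Boyd and Doyle, 1987). The Hankel matrix of $g$ has norm at most one and rank at most $d$, so its trace norm is at most $d$. Thus any set of its entries in distinct rows and columns has absolute sum at most $d$.

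The antidiagonals give $k|g_k|\le d$. The diagonal and the first superdiagonal give $\sum_{k\ge1}|g_k|\le2d$. Splitting the remainder at $k=h/2$ yields

$$|\mathrm{Rem}|\le(1+2d)e^{-d/2}+\frac{2d}{h\delta}=O(1).\qquad∎$$

### C.2 A Matching Construction

For $0<r<1$ let $\ell(z):=(1-r)^2z/(1-rz)^2$. Its coefficients form a probability distribution with mean at most $2/(1-r)$.

**Lemma 4.** *Let $d$ be an integer with $2\le d\le\min\{h/3,\ h(1-r)\}$. For either sign there is a real rational $f$ of degree at most $2d$, with $|f|\le1$ on the unit disc, such that*

$$\sum_{k\le h}[z^k](\ell f)=\pm\tfrac1\pi\log d+O(1).$$

**Proof.** Take $\alpha=3/4$ for the upper sign and $\alpha=1/4$ for the lower sign. Put

$$\theta_k:=\frac{2\pi(k+\alpha)}h,\qquad H_\phi(z):=\frac{e^{\mathrm i\phi}+z}{e^{\mathrm i\phi}-z}.$$

Define

$$\varphi:=\frac1h\sum_{k=0}^{d-1}\big(H_{\theta_k}+H_{-\theta_k}\big),\qquad f:=\frac{1-\varphi}{1+\varphi}.$$

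Each $H_\phi$ has positive real part in the disc, and $H_\phi(e^{\mathrm i\theta})=\mathrm i\cot\frac{\theta-\phi}2$. So $f$ is real and rational of degree at most $2d$, with $|f|\le1$ in the disc and $|f|=1$ on the circle. Since $\varphi(0)=2d/h$,

$$\int_0^\pi|f(e^{\mathrm i\theta})-1|^2d\theta=2\pi(1-f(0))\le8\pi d/h. \tag{6}$$

**Comparison with a pure delay:** Let $\varphi^*:=\frac1h\sum_{k=-d}^{h-d-1}H_{\theta_k}$. Expanding in powers of $z$ gives

$$\varphi^*=\frac{1+e^{-2\pi\mathrm i\alpha}z^h}{1-e^{-2\pi\mathrm i\alpha}z^h},\qquad f^*:=\frac{1-\varphi^*}{1+\varphi^*}=\mp\mathrm iz^h .$$

Let $z=e^{2\pi\mathrm iy/h}$ with $1\le y\le d/2$, away from the poles. We estimate $\varphi-\varphi^*$ in three groups, using $\sin(\pi x/h)\ge2\min\{x,h-x\}/h$ for $0\le x\le h$.

1. The terms $H_{\theta_k}$ with $0\le k<d$ cancel.

2. For $0\le k<d$, pair $H_{-\theta_k}$ with $H_{\theta_{-k-1}}$. Their cotangent arguments are $\pi(y+k+\alpha)/h$ and $\pi(y+k+1-\alpha)/h$, both at most $\pi/2$. By the mean value theorem the pair contributes $O((y+k)^{-2})$. Together these pairs contribute $O(1/y)$.

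3. The remaining terms contribute, up to a factor of modulus one,
$$\frac1h\sum_{k=d}^{h-d-1}\cot\frac{\pi(k+\alpha-y)}h .$$
With $1/2$ in place of $\alpha-y$, this sum vanishes by the symmetry $k\mapsto h-1-k$. The shift has size at most $2y$. Every $x$ between $k+\alpha-y$ and $k+1/2$ satisfies $x\ge k/2$ and $h-x\ge h-1-k$. So the mean value theorem bounds the sum by $O(y\sum_{k\ge d}k^{-2})=O(y/d)$.

On the circle, $\varphi$ and $\varphi^*$ are purely imaginary, so $|f-f^*|\le2|\varphi-\varphi^*|$. The bound on the mean of $\ell$ gives $|\ell(z)-1|\le4\pi y/(h(1-r))\le4\pi y/d$. Hence $g:=\ell\cdot(f-1)$ satisfies

$$\operatorname{Re}g(e^{2\pi\mathrm iy/h})=\pm\sin2\pi y-1+O(1/y+y/d),\qquad1\le y\le d/2. \tag{7}$$

**The partial sum:** The partial sums of $\ell$ lie in $[0,1]$, so it suffices to evaluate $\bar g_h$. The Dirichlet kernel equals $2\sin(h\theta)/\theta+O(1)$ on $(0,\pi]$, and $|g|\le2$. Therefore

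$$\bar g_h=\frac2\pi\int_0^\pi\operatorname{Re}g(e^{\mathrm i\theta})\,\frac{\sin h\theta}\theta\,d\theta+O(1).$$

The range $\theta\le2\pi/h$ contributes $O(1)$. So does the range $\theta\ge\pi d/h$, by (6) and Cauchy–Schwarz. By (7), the range in between contributes

$$\frac2\pi\int_1^{d/2}\Big(\pm\sin2\pi y-1+O\big(\tfrac1y+\tfrac yd\big)\Big)\frac{\sin2\pi y}y\,dy=\pm\frac1\pi\log d+O(1).\qquad∎$$

### C.3 Completing the Proof

From now on, constants may depend on $\Gamma$.

**Reduction to a scalar function:** Write $\Psi(z)=\Psi(1)+(1-z)\tilde\Psi(z)$. The coefficients of $\tilde\Psi$ are absolutely summable, and $\|S_k\|\le1$. So (2) gives

$$\bar\Theta_h\Lambda=[z^h]\frac{\Psi(z)\Omega^{1/2}S(z)}{1-z}=\Psi(1)\Omega^{1/2}\bar S_h+O(1).$$

Also $\bar\Psi_h\Lambda=O(1)$, because $\Lambda^2\preceq\Omega$. With the unit vector $x:=\Omega^{1/2}\Psi(1)^\top e_i/\omega_i$, we obtain

$$\Delta_h=\bar g_h+O(1),\qquad g(z):=x^\top S(z)e_j. \tag{8}$$

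**Part (a):** By Lemma 1, $|g|\le1$ and $\deg g\le K_Z$. By Parseval's identity,

$$\sum_{k\ge1}g_k^2\le\sum_{k\ge1}|S_ke_j|^2\le1-|S_0e_j|^2\le1-e^{-2T}\le2T .$$

Lemma 3 and (8) give the claim.

**Part (b):** Put $S_0=\Omega^{-1/2}\Lambda$ and $r=e^{-\tau}$, so that $\|S_0\|\le r$. Let $d=\lfloor\min\{m,h\tau\}/8\rfloor$. If $d<2$, the constant function $S=S_0$ suffices once $c_\Gamma$ is large enough.

Otherwise Lemma 4 applies, since $1-r\ge\tau/2$. With its function $f$, define

$$S(z):=\Big(\frac{1-z}{1-rz}\Big)^2S_0+\ell(z)f(z)\,xe_j^\top .$$

Then $S(0)=S_0$. On the unit circle,

$$\|S(z)\|\le\frac{r|1-z|^2+(1-r)^2}{|1-rz|^2}=1,$$

so $S\in\mathcal S$. Its degree is at most $2d+2K_X+2$. Theorem 1 gives a compatible model with $K_Z\le4d+O(1)\le m/2+O(1)$. This is at most $m$ if $c_\Gamma$ is large enough.

The coefficients of $(1-z)/(1-rz)$ have absolute sum $2$. So the first term of $S$ contributes at most $4$ in absolute value to $\bar g_h$. Lemma 4 and (8) now give $\pm\Delta_h\ge\frac1\pi\log d-O(1)$, which is the claim. ∎

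## D Proof of Proposition 2

Given $Y_0,\dots,Y_h$, put $\Lambda=Y_0^{1/2}$ and $\Theta_k=Y_kY_0^{-1}$. Define $S_0,\dots,S_h$ by (2), so that

$$\mathcal T(S)=(I\otimes\Omega^{-1/2})\,\mathcal T(\Psi)^{-1}\,\mathcal T(Y)\,(I\otimes\Lambda^{-1}).$$

By a congruence, (4) is equivalent to $\|\mathcal T(S)\|\le1$. Every compatible model satisfies this by Lemma 1.

Conversely, suppose that $\|\mathcal T(S)\|\le1$. Then $S_0,\dots,S_h$ are the first coefficients of an element of $\mathcal S$. This is the matrix Carathéodory–Fejér theorem (Foias and Frazho, 1990). We recall its standard proof, which shows that the extension can be taken real and rational.

On tuples $w=(w_0,\dots,w_h)$, the quadratic form $|w|^2-|\mathcal T(S)w|^2$ is positive semidefinite. Let $\mathcal X$ be the Euclidean space obtained by factoring out its kernel. The map

$$\big([0,w_0,\dots,w_{h-1}],\ w_h\big)\ \longmapsto\ \Big([w_0,\dots,w_h],\ \sum_{k\le h}S_{h-k}w_k\Big)$$

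preserves norms, so it is a well-defined isometry on a subspace of $\mathcal X\oplus\mathbb R^{K_X}$. Extend it by zero on the orthogonal complement to a contraction $M$. The input $(w_0,0,\dots,0)$ from state zero produces the outputs $S_0w_0,\dots,S_hw_0$. So $M$ defines the required element of $\mathcal S$.

Theorem 1 now gives a compatible model with the prescribed $\Lambda$ and $\Theta_1,\dots,\Theta_h$. Hence the feasible points of Algorithm 1 are exactly those that come from compatible models satisfying the hypothesis.

Feasible points exist: fix any $\Theta_1,\dots,\Theta_h$ that satisfy the hypothesis and take $\Lambda$ small enough. If singular $Y_0$ are admitted, the feasible set is closed. It is also bounded, since (4) implies $Y_0\preceq\Omega$ and then bounds $\mathcal T(Y)$. So $\det Y_0$ attains a positive maximum, and maximizing it is the same as minimizing $T$. ∎
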